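# Renewable Estimation and Incremental Inference for Submodels Chosen after the Data Stream

Claude

*Autonomous unpublished manuscript*

**Summary.** A renewable analysis keeps summary statistics and discards the records. We ask how large the summary must be if a submodel, containing at most $m$ of the $p$ covariates of a generalized linear model, is to be named and fitted afterwards. We assume $N$ independent and identically distributed records, bounded covariates and linear predictors, a nondegenerate design, an analytic link and fixed $m$. For correctly specified submodels, estimation at rate $N^{-1/2}$ takes $\min(Np,p^{\kappa})$ bits in the worst case, up to logarithmic factors. The exponent $\kappa$ is $d+1$ for a rational inverse link of degree $d\le m/2$, is $m/2+1$ for the logit and log links with $m$ even, and is $m$ for the probit and complementary log-log links. Below order $p^\kappa$ bits, no summary improves by more than a logarithmic factor on the raw records that would fit in its place. The exponent stays bounded as $m$ increases if and only if the inverse link is rational. In logistic regression, reproducing the constrained maximum likelihood estimate, Wilks' test or Rao's test takes $\min(Np,p^m)$ bits up to logarithmic factors, even when both hypotheses are correctly specified.

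*Keywords*: Analysis of deviance; Estimating equations; Likelihood ratio test; Memory lower bound; Online learning

## 1. Introduction

In the linear model, the running sums $X^TX$ and $X^Ty$ do more than renew one fit. For any set $A$ of covariates, named at any later time, they give the least squares estimate

$$\hat\beta_A=\{(X^TX)_{AA}\}^{-1}(X^Ty)_A. \tag{1}$$

With $y^Ty$ they also give every analysis of variance table. An analyst who keeps $O(p^2)$ numbers can therefore discard the records before deciding which models to compare.

Luo and Song (2020) asked how far renewability extends to generalized linear models (GLMs). Their method updates an estimate and an aggregated information matrix, and yields Wald tests in the model being fitted. In their Section 4.2 they left incremental versions of Rao's and Wilks' tests open, because these tests need constrained estimates for which no incremental form was apparent.

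Two cases cause little difficulty. A correct submodel that is named in advance can be renewed separately. Also, for fixed $p$ and a true null hypothesis tested against the full model, the three classical tests are asymptotically equivalent. The difficult case is the one that (1) handles: the submodel is named afterwards, and it omits covariates that matter. For instance, the full model may contain a mediator that must be removed to estimate a total effect. Both models may be correct, but their coefficients differ by an amount that does not shrink with $N$. A quadratic expansion at the full fit then need not locate the submodel fit.

This paper studies the memory that such questions require when submodels have at most $m$ covariates. Under conditions (C1)–(C3) of Section 4, for fixed $m$ and up to logarithmic factors, we prove the following.

(i) Root-$N$ estimation in correct submodels takes $\min(Np,p^\kappa)$ bits. We determine $\kappa$ for rational inverse links of degree at most $m/2$, for the logit and log links when $m$ is even, and for the probit and complementary log-log links. Logit and probit fits are usually almost indistinguishable, but their exponents are $m/2+1$ and $m$.

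(ii) With $M$ bits, $p\le M\le cp^\kappa$, the minimax error is of order $N^{-1/2}+(p/M)^{1/2}$. This is the error obtained by keeping about $M/p$ records and ignoring the rest.

(iii) A summary of one fixed polynomial size serves every $m$ exactly when the inverse link is rational. For any other analytic link, if $N\le p^k$, submodels with $2k$ covariates already require order $Np$ bits.

(iv) In logistic regression, reproducing the full-data likelihood analysis takes $\min(Np,p^m)$ bits. For even $m\ge4$ and long streams, there is thus a polynomially wide range of memory in which root-$N$ Wald inference is available but Wilks' and Rao's tests cannot be reproduced.

The upper bounds are attained in one pass. The lower bounds apply to every summary, including one computed offline from all the records.

Section 2 reviews related work. Section 3 gives the estimators, and Section 4 states the theorems. Section 5 lists what remains open. All proofs are in the appendix.

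## 2. Existing Methods

### 2.1. Sequential updating methods

The estimators of Schifano et al. (2016) and Luo and Song (2020) expand the score of one working model near its current estimate. Ham et al. (2026) develop tests of linear hypotheses within a high-dimensional model fitted online. Approximating submodel fits from the full fit and its information matrix goes back to Lawless and Singhal (1978).

Huggins et al. (2017) replace a GLM log-likelihood by a polynomial and store the corresponding moments. We use their device to store smooth functions of a few covariates. Applied directly to the likelihoods of all submodels of size $m$, it needs at least order $p^m$ numbers. The saving in Section 3 comes from changing the estimating equation.

### 2.2. Memory lower bounds

Hayashi and Tan (2018) determine the size of approximately sufficient statistics in a fixed parametric family. Quan and Lin (2022) treat one-pass nonparametric estimation. Munteanu et al. (2018) and Dexter et al. (2024) prove space bounds for approximating the logistic loss on worst-case data. Jenkinson Alvarez (2026) gives dimension bounds for summaries that update a logistic optimum exactly.

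The closest results concern queries about subsets of columns. Liberty et al. (2016) show that sampling rows is essentially the best way to sketch itemset frequencies in a range of parameters. Kasiviswanathan et al. (2013) show that accurate releases of many marginal tables or regression fits allow data to be reconstructed, and our Theorem 4.5(b) is in that spirit. These results do not restrict the queries to correctly specified models. That restriction changes the answer, as Theorems 4.2 and 4.4 show. It also requires a different construction, because polynomially many overlapping regressions must hold exactly under one law while their coefficients vary independently.

## 3. Renewable Estimation of Submodels

Let $g$ be the inverse link. Fix compact intervals $I$ and $I'$ of positive length, with $I$ in the interior of $I'$. For $A\subseteq\{1,\dots,p\}$, let $x_A$ consist of an intercept and the covariates in $A$. Put

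$$\Theta_A=\{\beta:\ x_A^T\beta\in I'\text{ for all }x\in[-1,1]^p\}.$$

We call $A$ *correct* if $\mathbb E(y\mid x_A)=g(x_A^T\beta_A)$ for some $\beta_A$ whose linear predictor lies in $I$ throughout $[-1,1]^p$. For a binary response, this specifies the whole conditional law. We write $\mathbb P_N$ for the average over the $N$ records.

### 3.1. Method

For any positive weight $h$, the function

$$\psi_A(\beta)=x_A\,h(x_A;\beta)\{y-g(\eta)\},\qquad \eta=x_A^T\beta, \tag{2}$$

has mean zero at the coefficient of a correct submodel. We say that it has *order* $r$ if each component is a sum of terms that involve at most $r$ covariates each. We choose $h$ to make the order small.

Split $A$ into two sets of size at most $\lceil m/2\rceil$. Write $\eta=\eta_1+\eta_2$ accordingly, with the intercept in $\eta_1$. For a rational function $g=P/Q$ in lowest terms, take $Q>0$ on $I'$ and call $d=\max(\deg P,\deg Q)$ its degree. Table 1 lists the weights.

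**Table 1.** Weights and the resulting order of (2).

| Link | $h$ | $h\{y-g(\eta)\}$ | Order $r$ |
|---|---|---|---|
| Any | $1$ | $y-g(\eta)$ | $m$ |
| Rational $g$ | $Q(\eta)$ | $yQ(\eta)-P(\eta)$ | $d+1$ |
| Log | $e^{-\eta_1}$ | $ye^{-\eta_1}-e^{\eta_2}$ | $\lceil m/2\rceil+1$ |
| Logit | $e^{-\eta_1}+e^{\eta_2}$ | $ye^{-\eta_1}-(1-y)e^{\eta_2}$ | $\lceil m/2\rceil+1$ |

Residuals of the last form are known from doubly robust estimation (Tchetgen Tchetgen et al., 2010; Tan, 2019). Here they serve to keep the two halves of the submodel in separate terms.

### 3.2. The moment summary

Let $D=\lceil C\log N\rceil$ for a large constant $C$. The *moment summary of order $r$* has one entry for each $j\in\{0,1\}$ and each monomial $x^\nu$ that involves at most $r$ covariates, each to a power at most $D$. When a batch arrives, the entries are renewed by

$$T_{j\nu}\leftarrow T_{j\nu}+\sum_{i\in\text{batch}}y_i^jx_i^\nu. \tag{3}$$

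Responses are clipped at $\pm N$, and summands are rounded to $O(\log N)$ bits. We also keep the first $\lceil\log N\rceil$ records at the same precision. There are at most $2(pD+1)^r$ sums, so the summary occupies $O(p^r\log^{r+1}N)$ bits. It does not depend on the batch sizes.

When $A$ is named, the estimate is computed in three steps.

(a) Replace each function of the covariates in (2) by its Chebyshev expansion, truncated at degree $D$ in each variable. Evaluate its sample mean from (3), and call the result $\tilde\Psi_A(\beta)$.

(b) Let $\tilde\beta_A$ minimize $\|\tilde\Psi_A(\beta)\|$ over $\Theta_A$.

(c) Put $\tilde V_A=N^{-1}\tilde J^{-1}\tilde\Omega\tilde J^{-1}$. Here $\tilde J$ and $\tilde\Omega$ are the averages of $hg'(\eta)x_Ax_A^T$ and $\psi_A\psi_A^T$ over the retained records, evaluated at $\tilde\beta_A$.

### 3.3. An example: logistic model

EXAMPLE 1. *Take binary covariates and $A=\{1,2,3,4\}$. The five estimating equations are*

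$$\mathbb P_N\big[x_A\{y\,e^{-\beta_0-\beta_1x_1-\beta_2x_2}-(1-y)e^{\beta_3x_3+\beta_4x_4}\}\big]=0.$$

*They use only the tables of $y$ against three covariates at a time. Thus $O(p^3)$ counts serve all correct submodels with four covariates. By Theorem 4.2, every summary of $O(p^2)$ bits has worst-case error at least of order $p^{-1/2}$, however long the stream.*

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large sample properties

Fix $m\ge2$ and $\lambda>0$. We use the following conditions.

(C1) The records are i.i.d., $x\in[-1,1]^p$, and $\mathbb E(x_Ax_A^T)$ has smallest eigenvalue at least $\lambda$ whenever $|A|\le m$.

(C2) The full model is correct. Given $x$, the response belongs to a fixed exponential dispersion family with fixed dispersion, whose mean range contains $g(I')$ in its interior.

(C3) The function $g$ is real analytic, with $g'>0$, on a neighbourhood of $I'$.

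Constants $c,C>0$ may change from line to line. They depend only on $m,\lambda,g,I,I'$ and the response family. Throughout, the lower bounds assume $\lambda\le\lambda_0$ and $p\ge p_0$, where $\lambda_0>0$ and $p_0$ do not depend on $N$ or on the memory.

THEOREM 4.1. *Assume (C1)–(C3). Use an applicable row of Table 1 and the moment summary of that order. For every correct $A$ with $|A|\le m$, as $N\to\infty$,*

$$\tilde\beta_A-\beta_A=O_p(N^{-1/2}),\qquad \tilde V_A^{-1/2}(\tilde\beta_A-\beta_A)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$

*Both statements are uniform in $p$, in $A$ and in the law of the data.*

An *$M$-bit summary* is any map from the entire sample to $\{0,1\}^M$. An estimate is computed from the summary and $A$. Both steps may use a shared random seed and unlimited computation. Define the minimax error $R_m(M,N,p)$ as the infimum of those $\epsilon$ for which some summary and estimator satisfy

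$$\Pr(\|\tilde\beta_A-\beta_A\|>\epsilon)\le 1/4$$

for every law obeying (C1)–(C2) and every correct $A$ with $|A|\le m$. Only one submodel has to be answered at a time.

THEOREM 4.2. *Assume (C3), and let*

$$\kappa=\begin{cases}d+1,& g\text{ rational of degree }d,\ m\ge2d,\\ m/2+1,&\text{logit or log link},\ m\text{ even},\\ m,&\text{probit or complementary log-log link}.\end{cases}$$

*For $N\ge2$ the following hold.*

*(a) If $M\ge Cp^\kappa\log^{\kappa+1}N$, then $cN^{-1/2}\le R_m\le CN^{-1/2}$.*

*(b) If $p\le M\le cp^\kappa$, then*

$$c\Big(\frac1{\sqrt N}+\sqrt{\frac pM}\Big)\le R_m\le C\Big(\frac1{\sqrt N}+\sqrt{\frac{p\log M}{M}}\Big). \tag{4}$$

Rounded records occupy $O(Np\log N)$ bits. The memory needed for root-$N$ estimation is therefore $\min(Np,p^\kappa)$ up to logarithmic factors. The Gaussian model and the gamma model with canonical link have $\kappa=2$. The square-root link has $\kappa=3$ for $m\ge4$.

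REMARK 1. *The term $(p/M)^{1/2}$ in (4) remains even if the summary is built with knowledge of the true law. In the laws used to prove it, the full model has a single nonzero slope. When $\kappa\ge3$, the eigenvalue bound in (C1) holds for the full design as well.*

THEOREM 4.3. *Assume (C3) and that $g$ is not rational. Then (4) holds for $p\le M\le cp^{\lfloor m/2\rfloor+1}$. In particular, fix an integer $k\ge1$ and $B>0$. For large $N\le p^k$, the bound $R_{2k}\le BN^{-1/2}$ forces $M\ge c_BNp$.*

COROLLARY 1. *Under (C3), the following are equivalent.*

*(a) There is an integer $k$ such that, for every $m$ and $\lambda$, some summary of $O\{p^k(\log N)^{O(1)}\}$ bits gives $R_m=O(N^{-1/2})$.*

*(b) The inverse link is rational.*

Indeed, (b) implies (a) by Theorem 4.1. For the converse, take $m=2k$ and $N=p^k$ in Theorem 4.3.

The saving for the logit link depends on correct specification. Define $R_m^*$ in the same way as $R_m$, but admit every $A$ with $|A|\le m$ for which

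$$\mathbb E[x_A\{y-g(x_A^T\beta_A)\}]=0 \tag{5}$$

has a solution whose linear predictor lies in $I$. For the logit link, this solution is the limit of the submodel's maximum likelihood estimate (MLE).

THEOREM 4.4. *For logistic regression and every $m\ge2$, the conclusions of Theorem 4.2 hold for $R_m^*$ with $\kappa=m$.*

### 4.2. Incremental inference

Theorem 4.1 provides Wald tests and confidence regions in every correct submodel of size at most $m$. We now consider likelihood tests of $A_0$ against $A$, where $A_0\subset A$. The *oracle* statistics are those computed from all the records, with the likelihoods maximized over $\Theta_{A_0}$ and $\Theta_A$.

THEOREM 4.5. *Consider logistic regression with $m\ge2$.*

*(a) Under (C1), the moment summary of order $m$ determines both oracle MLEs, Wilks' statistic and Rao's statistic to within $O_p(1/N)$. This holds uniformly over pairs $A_0\subset A$ with $|A|\le m$, whether or not they are correct.*

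*(b) Fix a level $\alpha\in(0,1)$. For each $p\ge p_0$ there are a law with binary covariates satisfying (C1)–(C2), and a family of pairs of correct submodels $A_0\subset A$ of sizes $m-1$ and $m$, with the following property. If $N\ge N_\alpha$ and*

$$M\le c_\alpha\min(Np,p^m),$$

*then every test based on an $M$-bit summary disagrees with the oracle level-$\alpha$ Wilks test with probability at least $c_\alpha$, on average over the family. The same holds for the oracle Rao and Wald tests.*

Thresholding an estimate within $o_p(N^{-1/2})$ of the oracle MLE would reproduce these decisions. Part (b) therefore also rules out asymptotic equivalence with the oracle MLE, uniformly over submodels. For even $m$ and $N\ge p^{m-1}$, attaining the oracle's rate costs about $p^{m/2+1}$ bits, whereas reproducing its answer costs about $p^m$.

## 5. Concluding Remarks

Whether root-$N$ inference in submodels survives the loss of the records depends on an algebraic property of the link. If the mean can be written as a ratio of two functions with only low-order interactions and a positive denominator, low-order moments suffice. If no such ratio exists, even with a denominator of varying sign, the covariate distribution can carry many independent submodel coefficients.

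Several questions remain. For the logit and log links with odd $m$, our bounds place the exponent between $(m+1)/2$ and $(m+3)/2$. The constants depend on $m$, so growing submodels are not covered. The estimators of Section 3 are not claimed to be efficient, and we have not determined the best efficiency between the two logistic thresholds. Finally, the lower bounds are worst-case over covariate distributions, and a parametric model for the covariates may permit smaller summaries.

## Appendix

### A.1. Proof of the upper bounds

*Recovering sample means.* Let $\varphi$ be a function of at most $r$ covariates that is holomorphic and bounded by a constant on a fixed complex neighbourhood of $[-1,1]^r$. Its Chebyshev coefficients decay geometrically (Trefethen, 2013, Theorem 8.1, applied in each variable). Truncation at degree $D$ therefore has uniform error at most $Ce^{-cD}$. The monomial coefficients of the truncation have absolute sum at most $C3^{rD}=N^{O(1)}$.

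By (C2), $\max_i|y_i|\le N$ with probability $1-O(N^{-3})$. On this event, with $D$ and the word length large multiples of $\log N$, the summary gives $\mathbb P_N\varphi$ and $\mathbb P_N(y\varphi)$ to within $O(N^{-4})$. By (C3), this applies to every term of (2), uniformly over the compact set $\Theta_A$. Thus

$$\sup_{\beta\in\Theta_A}\|\tilde\Psi_A(\beta)-\mathbb P_N\psi_A(\beta)\|=O(N^{-4}). \tag{a.1}$$

*Proof of Theorem 4.1.* Put $\Psi(\beta)=\mathbb E\psi_A(\beta)$. Then

$$\Psi(\beta)=\mathbb E[x_Ah(x_A;\beta)\{g(x_A^T\beta_A)-g(x_A^T\beta)\}]. \tag{a.2}$$

Both $h$ and $g'$ are bounded below by positive constants. By (C1), $(\beta_A-\beta)^T\Psi(\beta)\ge c\|\beta-\beta_A\|^2$ on $\Theta_A$. Since $\tilde\beta_A$ minimizes $\|\tilde\Psi_A\|$,

$$c\|\tilde\beta_A-\beta_A\|\le\|\Psi(\tilde\beta_A)\|\le2\sup_\beta\|\tilde\Psi_A(\beta)-\Psi(\beta)\|.$$

The function $\psi_A$ and its first two derivatives in $\beta$ are bounded by $C(1+|y|)$. The maximal inequality for Lipschitz classes of fixed dimension (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\mathbb E\sup_\beta\|\mathbb P_N\psi_A-\Psi\|\le CN^{-1/2}$. With (a.1), this proves the rate.

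The matrices $J=\mathbb E(hg'x_Ax_A^T)$ and $\Omega=\mathbb E(\psi_A\psi_A^T)$, evaluated at $\beta_A$, have eigenvalues in $[c,C]$. Also $\beta_A$ is at distance at least $c$ from the boundary of $\Theta_A$. With probability tending to one, $\beta\mapsto\beta+J^{-1}\mathbb P_N\psi_A(\beta)$ is a contraction of a small fixed ball about $\beta_A$ into itself. Hence $\mathbb P_N\psi_A$ has a zero there, and (a.1) gives $\mathbb P_N\psi_A(\tilde\beta_A)=O_p(N^{-4})$. Taylor expansion yields

$$\sqrt N(\tilde\beta_A-\beta_A)=J^{-1}\sqrt N\,\mathbb P_N\psi_A(\beta_A)+o_p(1).$$

Lyapunov's theorem gives normality. The law of large numbers for the retained records, together with Lipschitz continuity in $\beta$, shows that $\tilde J$ and $\tilde\Omega$ are consistent. All the moment bounds used are uniform. ∎

With $h=1$, identity (a.2) also holds when $\beta_A$ is defined by (5). The rate therefore holds for $R_m^*$ too.

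*The upper bound in (4).* Keep $N'=\min\{N,\lfloor cM/(p\log M)\rfloor\}$ records, rounded to multiples of $1/M$ and with responses clipped at $\pm M$. Apply the preceding argument to them with $h=1$. Rounding and clipping change the estimating function by $O_p(1/M)$, so the error is $O_p(N'^{-1/2})$. If $N'=0$, the bound follows from the boundedness of $\Theta_A$. This covers both $R_m$ and $R_m^*$.

*Proof of Theorem 4.5(a).* The summary of order $m$ gives the log-likelihood, score and Hessian to within $O(N^{-3})$, uniformly on $\Theta_A$. With probability $1-O(1/N)$, the matrix $\mathbb P_N(x_Ax_A^T)$ has smallest eigenvalue at least $\lambda/2$. The log-likelihood is then $cN$-strongly concave. The two approximate maximizers are consequently within $O(N^{-2})$ of the oracle MLEs, and the maxima are within $O(N^{-3})$. On the same event, Rao's statistic is $CN$-Lipschitz in the point at which it is evaluated. The claim follows. ∎

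### A.2. An algebraic property of the link

A *grid* is a set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_n$, where each $\mathcal Z_j\subset[-1,1]$ has $\ell\ge2$ points with mean zero. Inner products on $\mathcal Z$ refer to the uniform law. Let $V_r$ be the span of the functions that depend on fewer than $r$ coordinates. Call a function $s$ on $\mathcal Z$ *$r$-rigid* if

$$f\in V_r\ \text{ and }\ fs\in V_r\quad\Longrightarrow\quad f=0.$$

Say that $g$ has *property $(n,r)$* if there are a grid and an interior point $a$ of $I$ such that $g(a+\varepsilon\sum_jz_j)$ is $r$-rigid for all sufficiently small $\varepsilon>0$.

LEMMA 1. *Under (C3), if $g$ is not a rational function of degree less than $k$, then it has property $(2k-1,k)$.*

*Proof.* For $j\le k$, the $2j$ analytic functions $t^i$ and $t^ig(t)$, $0\le i<j$, are linearly independent. Their Wronskian $W_j$ is therefore not identically zero. Choose $a$ with $W_j(a)\ne0$ for all $j\le k$.

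Evaluate these functions at the $2j$ points $a+\varepsilon i$, where $i$ is odd and $|i|\le2j-1$. The determinant is a nonzero constant times $\varepsilon^{j(2j-1)}\{W_j(a)+o(1)\}$. It is nonzero for all $j\le k$ when $\varepsilon$ is small.

We show by induction on $j$ that $G_j(z)=g(a+\varepsilon\sum_iz_i)$ is $j$-rigid on $\{-1,1\}^{2j-1}$. On this grid, $V_j$ consists of the multilinear polynomials of degree less than $j$. Suppose that $f,fG_j\in V_j$.

If $f$ is symmetric, as it must be for $j=1$, then $f$ and $fG_j$ are polynomials of degree less than $j$ in $\sum_iz_i$. The nonzero determinant forces $f=0$.

Otherwise some transposition, say of $z_1$ and $z_2$, changes $f$. Subtracting the transposed function from $f$ gives $(z_1-z_2)f'$, where $f'\ne0$ is a polynomial of degree less than $j-1$ in the other variables. The same operation on $fG_j$ gives $(z_1-z_2)f'G_{j-1}$, because $z_1+z_2=0$ whenever $z_1\ne z_2$. Thus $f'G_{j-1}$ also has degree less than $j-1$. This contradicts the induction hypothesis. ∎

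LEMMA 2. *The probit and complementary log-log links have property $(n,n)$ for every $n\ge1$.*

*Proof.* Take a grid with $\ell=2n$ on which the sums $\sum_jz_j$ are all distinct. Write $V=V_n$, so that

$$\dim V=\ell^n-(\ell-1)^n\le|\mathcal Z|/2.$$

*Step 1: a rigid function exists.* For $X\subseteq\mathcal Z$, let $\operatorname{rk}X$ be the rank of the evaluation functionals on $V$ at the points of $X$. A *base* is a set of $\dim V$ points of full rank. Relabelling the levels of each coordinate preserves $V$ and acts transitively on $\mathcal Z$. Intersecting $X$ with a randomly relabelled base shows that $\operatorname{rk}X\ge|X|\dim V/|\mathcal Z|$. Hence

$$2(\dim V-\operatorname{rk}X)\le|\mathcal Z\setminus X|\quad\text{for all }X.$$

By the matroid base packing theorem (Edmonds, 1965), this condition is equivalent to the existence of two disjoint bases $B_1,B_2$.

The indicator $s$ of $B_1$ is $n$-rigid. Indeed, if $f,fs\in V$, then $fs$ vanishes on $B_2$ and so is zero. Thus $f$ vanishes on $B_1$ and is zero too. Rigidity means that the map $f\mapsto fs$ from $V$ to $\mathbb R^{\mathcal Z}/V$ is injective. Some maximal minor of this map is therefore a nonzero polynomial $\Pi(s)$, and $\Pi(s)\ne0$ implies that $s$ is rigid.

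*Step 2: algebraic independence.* The numbers $c_z=n+1+\sum_jz_j$ are positive and distinct. We claim that the functions $t\mapsto1-g(c_zt)$, $z\in\mathcal Z$, are algebraically independent.

For the complementary log-log link they are $\exp(-e^{c_zt})$. The ratio of two distinct monomials in them tends to zero or infinity as $t\to\infty$. This proves the claim in that case.

For the probit link, their derivatives lie in the differential field $\mathbb K=\mathbb C(t,e^{-c_z^2t^2/2}:z\in\mathcal Z)$. Ostrowski's theorem states that, if primitives of elements of $\mathbb K$ are algebraically dependent over $\mathbb K$, then a nontrivial constant linear combination of them lies in $\mathbb K$ (Ostrowski, 1946; Kolchin, 1968).

Suppose there is such a combination, and let $c_*$ be the smallest $c_z$ that appears in it. As $t\to\infty$, the combination equals a nonzero multiple of $1-\Phi(c_*t)$, up to an exponentially small relative error. Up to the same kind of error, every nonzero element of $\mathbb K$ is a rational function times $e^{\gamma t^2}$ for some real $\gamma$. So $e^{c_*^2t^2/2}\{1-\Phi(c_*t)\}$ would have the asymptotic series of a rational function. Its series is a multiple of $\sum_j(-1)^j(2j-1)!!\,(c_*t)^{-2j-1}$, which diverges for every $t$. This is a contradiction.

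*Step 3.* The entire function $(a,\varepsilon)\mapsto\Pi\{g(a+\varepsilon\sum_jz_j)\}$ is not identically zero, by Step 2 with $(a,\varepsilon)=((n+1)t,t)$. Choose an interior point $a$ of $I$ at which it is not identically zero in $\varepsilon$. It is then nonzero for all small $\varepsilon>0$. ∎

### A.3. Many submodels under one law

Fix a grid with $n\le m-1$, an integer $1\le r\le n$ and an interior point $a$ of $I$. By Bertrand's postulate, for $p\ge p_0$ there is a prime $q\ge\max(n,cp)$ with $(n+1)q+1\le p$. Name the covariates

$$w,\qquad z_{jt}\ \ (j\le n,\ t\in\mathbb F_q),\qquad u_1,\dots,u_q.$$

Any remaining covariates are independent random signs. For $\tau\in\mathbb F_q^n$, write $z_\tau=(z_{1\tau_1},\dots,z_{n\tau_n})$.

LEMMA 3. *There is $c_0>0$ with the following property. Let $1\le L\le q^r$, and let $\bar g,\xi,\zeta$ be functions on $\mathcal Z$ such that*

$$\xi,\zeta\perp V_r,\qquad\|\bar g-g(a)\|_\infty\le c_0,\qquad\sqrt L\,(\|\xi\|_\infty+\|\zeta\|_\infty)\le c_0.$$

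*Then there is a set $\mathcal T\subseteq\mathbb F_q^n$ of size $L$ and, for every array of signs $\omega=(\omega_{l\tau})_{l\le q,\tau\in\mathcal T}$, a law $P_\omega$ satisfying (C1)–(C2). Under $P_\omega$, for all $l\le q$ and $\tau\in\mathcal T$, we have $u_l\in\{-1,1\}$, the vector $z_\tau$ is uniform on $\mathcal Z$, and*

$$\mathbb E(y\mid z_\tau)=\bar g(z_\tau),\quad\mathbb E(u_l\mid z_\tau)=\omega_{l\tau}\xi(z_\tau),\quad\mathbb E(u_ly\mid z_\tau)=\omega_{l\tau}\zeta(z_\tau). \tag{a.3}$$

*Proof. Step 1: the law of $(z,w,y)$.* Draw an unobserved $\theta$ uniformly from $\mathcal Z$. Given $\theta$, draw the $z_{jt}$ independently. Each equals $\theta_j$ with probability $1/2$, and is otherwise drawn uniformly from $\mathcal Z_j$. The transition matrix from $\theta$ to any $z_\tau$ is

$$K(\theta,z)=\prod_{j=1}^n\Big\{\frac{1(z_j=\theta_j)}2+\frac1{2\ell}\Big\}.$$

It is symmetric, stochastic and invertible.

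Choose $a_-,a_+\in I$ with $g(a_\pm)=g(a)\pm c_1$ for some $c_1>0$. Put $\rho=K^{-1}\{\bar g-g(a)\}/c_1$, so that $\|\rho\|_\infty\le1/2$ if $c_0$ is small. Given $(\theta,z)$, let $w$ be a sign with mean $\rho(\theta)$. Given all other variables, draw $y$ from the response family with mean $g(a)+c_1w$.

The full model is then correct, with a linear predictor that is affine in $w$ and takes the values $a_\pm$. Every $z_\tau$ is uniform, and $\mathbb E(y\mid z_\tau)=g(a)+c_1(K\rho)(z_\tau)=\bar g(z_\tau)$.

*Step 2: one submodel.* Define

$$e_1=\frac{w-\rho(\theta)}{c_1\{1-\rho(\theta)^2\}},\qquad e_0=1-\{g(a)+c_1\rho(\theta)\}e_1.$$

Given $(\theta,z)$, the variables $e_0,e_1,e_0y,e_1y$ have means $1,0,0,1$. Put

$$f_\tau=\frac{\xi(z_\tau)e_0+\zeta(z_\tau)e_1}{|\mathcal Z|\,K(\theta,z_\tau)}.$$

The denominator is at least $2^{-n}$, so $|f_\tau|\le Cc_0/\sqrt L$. The conditional law of $\theta$ given $z_\tau$ is $K(\cdot,z_\tau)$. Consequently

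$$\mathbb E(f_\tau\mid z_\tau)=\xi(z_\tau),\qquad\mathbb E(f_\tau y\mid z_\tau)=\zeta(z_\tau). \tag{a.4}$$

For $v\in V_r$ we also have

$$\mathbb E\{f_\tau v(z_\tau)\mid\theta,w\}=\langle\xi,v\rangle e_0+\langle\zeta,v\rangle e_1=0. \tag{a.5}$$

*Step 3: many submodels.* Evaluate $L$ distinct polynomials over $\mathbb F_q$ of degree less than $r$ at $n$ fixed distinct points. Let $\mathcal T$ be the resulting set of vectors. Two of them agree in fewer than $r$ places; this is the design used by Nisan and Wigderson (1994).

By (a.5) and conditional independence, $\mathbb E(f_{\tau'}\mid\theta,w,z_\tau)=0$ for distinct $\tau,\tau'\in\mathcal T$. Thus $F_l^0=\sum_{\tau\in\mathcal T}\omega_{l\tau}f_\tau$ satisfies

$$\mathbb E(F_l^0\mid\theta,w,z_\tau)=\omega_{l\tau}f_\tau,\qquad\mathbb E\{(F_l^0)^2\mid\theta,w\}\le Cc_0^2. \tag{a.6}$$

*Step 4: a bounded version.* We use a duality argument familiar from lacunary series (Rudin, 1960). Condition on $(\theta,w)$, and let $\mathcal H$ be the span of the functions of at most $n$ of the $z_{jt}$. These variables are independent, and their atoms have mass at least $1/(2\ell)$. Hypercontractivity on finite product spaces (O'Donnell, 2014, Chapter 10) gives

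$$\|v\|_4\le\{\sqrt3\,(2\ell)^{1/4}\}^n\|v\|_2,\qquad v\in\mathcal H.$$

By Hölder's inequality, $\|v\|_2\le C\|v\|_1$ on $\mathcal H$. The functional $v\mapsto\mathbb E(F_l^0v\mid\theta,w)$ therefore has norm at most $Cc_0$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented on $\mathcal H$ by a function $F_l$ with $\|F_l\|_\infty\le Cc_0$. Take $c_0$ small enough that this is at most $1/2$. Since $\mathcal H$ contains every function of $z_\tau$, the first identity in (a.6) holds for $F_l$.

Given $(\theta,w,z)$, draw the $u_l$ as independent signs with means $F_l$. Then (a.3) follows from (a.4) and (a.6).

*Step 5: condition (C1).* Write a linear form in the intercept and covariates as $X_1+X_2$. Here $X_1$ involves $(1,w,z)$ and has coefficient vector $v_1$, while $X_2$ involves the other covariates and has coefficient vector $v_2$.

Given $\theta$, the variables $w,z_{jt}$ are independent with variances bounded below. Also $\mathbb Ez_{jt}=0$ and $|\mathbb Ew|\le1/2$. Hence $\|X_1\|_2\ge c\|v_1\|$. Conditioning on $(\theta,w,z)$ gives $\|X_1+X_2\|_2^2\ge\frac34\|v_2\|^2$. If at most $m$ covariates appear, we also have $\|X_1+X_2\|_2\ge c\|v_1\|-\sqrt m\|v_2\|$. These two bounds give (C1) with some $\lambda_0>0$.

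If $r\ge2$, then (a.5) makes $X_1$ and $X_2$ orthogonal. In that case the eigenvalue bound holds for the full design. ∎

### A.4. Proof of Theorems 4.2–4.4

The upper bounds were proved in Section A.1. For the lower bound $cN^{-1/2}$, take independent random signs as covariates, zero slopes, and two intercepts that differ by a small multiple of $N^{-1/2}$. By Pinsker's inequality the two sample laws are within total variation distance $1/4$. They cannot both be identified with probability $3/4$.

We now show that property $(n,r)$, with $r\le n\le m-1$, implies

$$R_m\ge c\sqrt{p/M}\qquad\text{for }p\le M\le cp^{r+1}. \tag{a.7}$$

*Step 1: two correct submodels with opposite signs.* Put $\eta(z)=a+\varepsilon\sum_jz_j$. Fix $\varepsilon$ so small that $g(\eta)$ is $r$-rigid, that $\|g(\eta)-g(a)\|_\infty\le c_0/2$, and that $a\pm n\varepsilon$ are interior to $I$. For small $\delta>0$, let

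$$s_0=\frac{g(\eta+\delta)+g(\eta-\delta)}2,\qquad s_1=\frac{g(\eta+\delta)-g(\eta-\delta)}2.$$

By rigidity, the map $(v,v')\mapsto v+s_0v'$ on $V_r\times V_r$ is injective at $\delta=0$. Its smallest singular value is therefore bounded below for small $\delta$. It follows that there is a function $\xi$ with $\|\xi\|_\infty\le C\|s_1\|_\infty\le C\delta$ and

$$\langle\xi,v+s_0v'\rangle=-\langle s_1,v'\rangle\qquad\text{for all }v,v'\in V_r.$$

Put $\zeta=s_1+\xi s_0$ and $\bar g=s_0+\xi s_1$. Then $\xi,\zeta\perp V_r$, $\|\zeta\|_\infty\le C\delta$ and $\bar g=g(\eta)+O(\delta^2)$.

*Step 2: embedding.* Take $L=\lceil10M/q\rceil$, which is at most $q^r$ in the stated range. Take $\delta$ to be a sufficiently small constant multiple of $L^{-1/2}$, so that Lemma 3 applies. With $u=\omega_{l\tau}u_l$, equation (a.3) gives

$$\mathbb E(y\mid u_l,z_\tau)=\frac{\bar g+u\zeta}{1+u\xi}=s_0+us_1=g\{\eta(z_\tau)+\omega_{l\tau}\delta u_l\}.$$

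All $qL$ submodels $(z_\tau,u_l)$ are thus exactly correct under $P_\omega$. The coefficient of $u_l$ in such a submodel is $\omega_{l\tau}\delta$.

*Step 3: counting bits.* Draw $\omega$ uniformly, and let $S$ be the summary. If $R_m<\delta$, each $\omega_{l\tau}$ can be recovered from $S$ and the seed with error probability at most $1/4$. Let $H$ denote binary entropy and $\mathcal I$ mutual information. Independence of the signs and Fano's inequality give

$$M\ge\mathcal I(\omega;S\mid\text{seed})\ge qL\{1-H(1/4)\}>0.18\,qL>M.$$

This is a contradiction. Hence $R_m\ge\delta\ge c\sqrt{p/M}$, which is (a.7). The argument did not use how $S$ was obtained from $P_\omega$.

For Theorem 4.2, apply (a.7) with Lemma 1 and $k=d$ for rational links, with Lemma 1 and $k=m/2$ for the logit and log links, and with Lemma 2 and $n=m-1$ for the other two links. For Theorem 4.3, use Lemma 1 with $k=\lfloor m/2\rfloor$. Its last assertion follows from (4) and the monotonicity of $R_m$ in $M$.

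For Theorem 4.4, take $r=n=m-1$ and $\mathcal Z=\{-1,1\}^n$. Choose $a$ with $g^{(n)}(a)\ne0$. For small fixed $\varepsilon>0$,

$$g_*:=\Big\langle g(\eta),\prod_jz_j\Big\rangle=\varepsilon^ng^{(n)}(a)+O(\varepsilon^{n+1})\ne0. \tag{a.8}$$

Apply Lemma 3 with $\bar g=g(\eta)$, $\xi=\delta\prod_jz_j$ and $\zeta=0$. Evaluate the left side of (5) at the coefficients of $\eta$, with zero coefficient for $u_l$. Its $u_l$ component is $-\omega_{l\tau}\delta g_*$, and its other components vanish. At $\delta=0$ the Jacobian is nonsingular and block diagonal. By the implicit function theorem, (5) has a nearby solution whose $u_l$ coefficient is

$$-\omega_{l\tau}\,\delta g_*/\mathbb Eg'(\eta)+O(\delta^2).$$

Step 3 now applies, with $\delta$ replaced by a constant multiple of it. ∎

### A.5. Proof of Theorem 4.5(b)

Take $n=m-1$, and choose $\mathcal Z$ and $\eta$ as in (a.8). Use Step 1 of Lemma 3 with $\bar g=g(\eta)$, and let the $u_l$ be independent random signs. For every $l\le q$ and each of the $L=q^n$ vectors $\tau\in\mathbb F_q^n$, the submodels $z_\tau$ and $(z_\tau,u_l)$ are correct. These pairs form the family. We may assume $M\ge1$.

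*Step 1: a statistic correlated with the oracle decision.* Put

$$\chi_\tau=\prod_{j=1}^n\frac{z_{j\tau_j}-\theta_j/2}{\sqrt{3/4}},\qquad T_{l\tau}=\frac1{\sqrt N}\sum_{i=1}^Nu_{il}\chi_{i\tau}.$$

The $\chi_\tau$ are bounded and orthonormal, and $\mathbb E[\chi_\tau\{y-g(\eta(z_\tau))\}]=-(3/4)^{n/2}g_*\ne0$.

The information matrix is block diagonal between $u_l$ and $(1,z_\tau)$. By classical likelihood theory, each of the three oracle statistics equals $Z_{l\tau}^2+o_p(1)$, where $Z_{l\tau}$ is the standardized sum of $u_{il}\{y_i-g(\eta(z_{i\tau}))\}$. The pair $(Z_{l\tau},T_{l\tau})$ converges in law to a standard bivariate normal pair $(Z,T)$ with nonzero correlation. These finite-sample laws do not depend on $p$, $l$ or $\tau$.

Let $\mathcal G$ be generated by the seed and by all variables other than the $u_{il}$, including the unobserved ones. Put $\Delta_{l\tau}=|T_{l\tau}|-\mathbb E(|T_{l\tau}|\mid\mathcal G)$, so that $\mathbb E\Delta_{l\tau}^2\le1$. The conditional central limit theorem gives $\mathbb E(|T_{l\tau}|\mid\mathcal G)\to\mathbb E|T|$ in probability. If $\phi^*_{l\tau}$ indicates rejection by the oracle, uniform integrability yields

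$$\mathbb E(\phi^*_{l\tau}\Delta_{l\tau})\to\gamma_\alpha:=\operatorname{Cov}\big(1\{|Z|>\Phi^{-1}(1-\alpha/2)\},|T|\big)>0. \tag{a.9}$$

The covariance is positive because $\mathbb E(|T|\mid Z)$ is strictly increasing in $|Z|$.

*Step 2: a short summary has little such correlation.* Regard $\chi_\tau$ and $u_l$ as vectors in $\mathbb R^N$, and put $G=(NL)^{-1}\sum_\tau\chi_\tau\chi_\tau^T$. Boundedness and orthonormality give

$$\mathbb E\|G\|_F^2=\frac1{L^2}\sum_{\tau,\tau'}\mathbb E\{\mathbb P_N(\chi_\tau\chi_{\tau'})\}^2\le C\Big(\frac1L+\frac1N\Big).$$

For $t>0$, let $P_t$ project onto the eigenspaces of $G$ with eigenvalues at most $t$. Put $T'_{l\tau}=N^{-1/2}\chi_\tau^TP_tu_l$. Then

$$\frac1L\sum_\tau\mathbb E\{(T_{l\tau}-T'_{l\tau})^2\mid\mathcal G\}=\operatorname{tr}(G-GP_t)\le\|G\|_F^2/t. \tag{a.10}$$

Let $\phi_{l\tau}(s)\in\{0,1\}$ be the decision taken when the summary equals $s$. Given $\mathcal G$, the function

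$$\Lambda_s(u)=\frac1{qL}\sum_{l,\tau}\phi_{l\tau}(s)|T'_{l\tau}|$$

is a seminorm in $u=(u_1,\dots,u_q)$. By the Cauchy–Schwarz inequality it is at most $(t/q)^{1/2}\|u\|$. It is therefore convex and $(t/q)^{1/2}$-Lipschitz.

A convex 1-Lipschitz function of independent signs exceeds its mean by more than $x$ with probability at most $e^{-x^2/8}$ (Boucheron et al., 2013, Theorem 6.10). A union bound over the $2^M$ values of $s$ gives

$$\mathbb E\max_s\{\Lambda_s-\mathbb E(\Lambda_s\mid\mathcal G)\}\le C\sqrt{Mt/q}.$$

By (a.10), replacing $T'$ by $T$ costs at most $2(\mathbb E\|G\|_F^2/t)^{1/2}$ in expectation. Optimizing over $t$, we obtain

$$\frac1{qL}\sum_{l,\tau}\mathbb E\{\phi_{l\tau}(S)\Delta_{l\tau}\}\le C\Big(\frac M{q^m}+\frac M{qN}\Big)^{1/4}. \tag{a.11}$$

*Step 3: comparison.* For small $c_\alpha$, the right side of (a.11) is at most $\gamma_\alpha/4$. For large $N$, the expectation in (a.9) is at least $3\gamma_\alpha/4$. Subtracting and applying the Cauchy–Schwarz inequality gives

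$$\frac1{qL}\sum_{l,\tau}\Pr\{\phi_{l\tau}(S)\ne\phi^*_{l\tau}\}\ge\gamma_\alpha^2/4.$$

This proves the theorem. ∎
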